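# On the VC dimension of exception lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Board and Pitt (1992) turned PAC learners into Occam algorithms by attaching exception lists to their hypotheses. Their analysis, like that of Keinath-Esmail (2023), needs an upper bound on the VC dimension of a class of dimension $d$ after $l$ exceptions are allowed. However, it leaves open how much the dimension can actually grow. In this paper, we show that a single exception can double it: the largest possible value for $l=1$ is exactly $2d+1$. In general, the largest value is $(2+o(1))(d+l)$ precisely when one parameter is negligible beside the other. For $\sqrt d\le l\le 2^{d/8}$ and large $d$, it exceeds $2d+2l$ by a term of order $\sqrt{dl}$, up to a factor $\sqrt{\log(2+d/l)}$. For $l\le d$, our construction for long lists uses half-spaces, and it improves the lower bound for Radon's theorem with tolerance.

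**Keywords:** Occam algorithms, exception lists, VC dimension, covering codes, Radon partitions

## 1. Introduction

An Occam algorithm fits its sample using a hypothesis space of small VC dimension, and Blumer et al. [1] proved that such algorithms learn. For a partial converse, Board and Pitt [2] ran a learner on the sample and repaired its mistakes with an exception list. They showed that if a class has dimension $d$, then its dimension $d_l$ after $l$ exceptions satisfies $d_l/\log d_l\le d+l+2$ whenever $d_l\ge2$. Keinath-Esmail [3] uses the same lemma for $\delta$-independent Occam algorithms.

However, this inequality does not tell us what an exception costs. A routine count improves it to $d_l=O(d+l)$, but that still allows one exception to multiply the dimension by a constant. For simple classes, such as the sets of at most $d$ points, one exception merely adds one. We therefore ask for the largest possible value $D(d,l)$ of $d_l$.

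We know of no study of this function, although the corresponding packing problem is treated in [4]. The closest work is geometric. Let $R(d,l)$ be the dimension of the half-spaces of $\mathbb R^d$ with $l$ exceptions. Then $R(d,l)+1$ is the number of points needed to guarantee a Radon partition that survives the deletion of any $l$ points. Larman [5] proved $R(d,1)\le 2d+2$, and whether equality always holds is a form of McMullen's problem. The best construction we know, due to Ramírez Alfonsín [6], gives $R(d,1)\ge 5d/3-O(1)$ by Gale duality. García-Colín and Larman [7] proved $R(d,l)\ge 2d+l$ for $2\le l\le d/2$. Soberón [8] proved $R(d,l)\le 2l+\tilde O(\sqrt{dl}+d)$, and Lopez and Soberón [9] treat fixed $d$ through discrepancy theory.

In this paper, we prove that
$$D(d,1)=2d+1\qquad\text{for every }d.$$
This raises the known ratio from $5/3$ to the optimal $2$, and it settles the analogue of Larman's question for general concept classes. We then bound $D(d,l)$ for longer lists. Along the way we show that
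$$R(d,l)\ge 2d+c\min\{l^{3/2},\sqrt{dl}\}$$
for all sufficiently large $l\le d$. For $l\ge\sqrt d$, the second term is optimal up to a factor $O(\sqrt{\log(2d/l)})$.

We first collect definitions and standard bounds, and introduce classes defined by walks. These are modelled on the "travels" in Lawrence oriented matroids used in [6, 7], where mirror-image paths also appear. Next, we treat one exception with a walk that is a discrete form of Tanaka's equation. Finally, we treat longer lists with a random environment. Its analysis uses particles that push one another, as in the study of last-passage percolation (see [10]).

## 2. Notation and definitions

### 2.1. Terminology

A concept is a function from a domain to $\{\pm1\}$. On $N$ points we regard it as a vector in $\{\pm1\}^N$. We write $\log$ for the binary logarithm and put $\Phi(N,d)=\sum_{i\le d}\binom Ni$. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

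### 2.2. Vapnik-Chervonenkis dimension

**Definition 1.** A class $H$ *shatters* a set if every labelling of that set is the restriction of a member of $H$. The supremum of the sizes of shattered sets is $\mathrm{VCdim}(H)$.

We use three standard results.

**Lemma 1** ([11]). *If $\emptyset\ne H\subseteq\{\pm1\}^N$ has VC dimension $d$, then $2^d\le|H|\le\Phi(N,d)$.*

**Lemma 2** (Dudley; see [12, Section 3]). *If $\emptyset\ne H\subseteq\{\pm1\}^N$ has VC dimension at most $d$, where $d\ge1$, and $y$ is uniform in $\{\pm1\}^N$, then $\mathbb E\max_{h\in H}\langle h,y\rangle\le C\sqrt{dN}$.*

**Lemma 3.** *Independent uniform signs are revealed in $T$ rounds, and $Z(r)$ is determined by the first $r$ rounds, with $Z(0)=0$. Suppose that, given the earlier rounds, $Z(r)-Z(r-1)$ has mean zero, depends on at most $q$ signs, and changes by at most $b$ when one sign is changed. Then*
$$\Pr\big[\max_r|Z(r)|\ge\Lambda\big]\le2\exp\big(-\Lambda^2/(2b^2qT)\big).$$

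Lemma 3 is the maximal Azuma–Hoeffding inequality [13], applied while revealing the relevant signs one at a time.

### 2.3. Exception lists

**Definition 2.** Let $H^{\triangle,l}$ consist of the concepts that differ from a member of $H$ on at most $l$ points. Put
$$D(d,l)=\sup\{\mathrm{VCdim}(H^{\triangle,l}):\mathrm{VCdim}(H)\le d\}.$$
We call $H\subseteq\{\pm1\}^N$ an *$l$-cover* if $H^{\triangle,l}=\{\pm1\}^N$.

By restricting to a shattered set, we see that $D(d,l)$ is the largest $N$ for which there is an $l$-cover of VC dimension at most $d$.

**Definition 3.** The *sign patterns* of $p_1,\dots,p_N\in\mathbb R^{d+1}$ are the vectors $(\operatorname{sgn}\langle\lambda,p_i\rangle)_i$, for $\lambda\in\mathbb R^{d+1}$, that have no zero entry. Let $R(d,l)$ be the largest $N$ for which these patterns can form an $l$-cover.

For $d\ge1$ this agrees with the description in Section 1. A point $x\in\mathbb R^d$ corresponds to the vector $(x,1)$. Conversely, a small perturbation of the $p_i$ keeps all their patterns and makes them pairwise non-parallel, with nonzero last coordinates. Dividing each by its last coordinate negates the same entries in every pattern, which preserves $l$-covers. Since homogeneous half-spaces in $\mathbb R^{d+1}$ have VC dimension $d+1$,
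$$R(d,l)\le D(d+1,l).\tag{1}$$

**Lemma 4.** *For nonnegative integer parameters:*

1. $D(d,l)\le(d+1)(l+1)-1$;
2. $D(1,l)=2l+1$;
3. $D(d+d',l+l')\ge D(d,l)+D(d',l')$;
4. $R(d+d'+1,l+l')\ge R(d,l)+R(d',l')$.

**Proof.** Let $\mathrm{VCdim}(H)\le d$. Given $l+1$ disjoint sets of $d+1$ points, choose on each a labelling that $H$ misses. Together these labellings differ from each member of $H$ in at least $l+1$ places, which proves part 1. For part 2, the two constant vectors of length $2l+1$ attain this bound. For part 3, take the product of two covers, whose VC dimension is the sum of theirs. For part 4, place two configurations in orthogonal subspaces. ∎

The following upper bounds are routine.

**Lemma 5.** *For $d,l\ge1$ we have $D(d,l)\le4.55(d+l)$. Moreover,*
$$D(d,l)\le\begin{cases}2d+C\sqrt{dl\log(2d/l)}&\text{if }l\le d,\\ 2l+C\sqrt{dl}&\text{if }l\ge d.\end{cases}$$

**Proof.** Let $H$ be an $l$-cover of length $N=D(d,l)$ and dimension at most $d$. Lemma 1 gives
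$$2^N\le\Phi(N,d)\,\Phi(N,l).$$
As $\Phi(N,a)\le8^a(9/8)^N$, we get $N\le3(d+l)/\log(128/81)\le4.55(d+l)$.

Suppose $l\le d$ and $N>2d$. Using $\Phi(N,d)\le2^Ne^{-(N-2d)^2/(2N)}$ and $\Phi(N,l)\le(eN/l)^l$, we obtain
$$(N-2d)^2\le2Nl\ln(eN/l)\le20\,dl\ln(10ed/l).$$

Suppose instead that $l\ge d$. Every $y$ has inner product at least $N-2l$ with some member of $H$. Lemma 2 gives $N-2l\le C\sqrt{dN}$, and $N\le10l$. ∎

### 2.4. Walk classes

**Definition 4.** An *environment* of length $N$ is a function $A:\{1,\dots,N\}\times\mathbb Z\to\{\pm1\}$. The *walk* of a word $x\in\{\pm1\}^N$ is given by
$$W_0=0,\qquad W_t=W_{t-1}+x_t\,A(t,W_{t-1}).$$
The class $H(A,d)$ consists of the words whose walk has at most $d$ downward steps, that is, those with $W_N\ge N-2d$.

Every sequence of $N$ upward and downward steps is the walk of exactly one word.

We will often use the following *order property*. If two walks are at heights $v\le v'$ at the same time, with $v\equiv v'\pmod 2$, and they read the same letter, then they remain in the same order. Indeed, they move together if $v=v'$, and otherwise $v'-v\ge2$.

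## 3. The VC dimension of exception lists

### 3.1. One exception

Changing one letter of a word can alter all the later steps of its walk. Nevertheless, the dimension of a walk class is small in every environment.

**Lemma 6.** *For every environment $A$, we have $\mathrm{VCdim}(H(A,d))\le d$.*

**Proof.** Let $S$ be a set of $d+1$ coordinates. Let $x^*$ be the word whose walk $W^*$ steps down exactly at the times in $S$. Let $x$ be any word that agrees with $x^*$ on $S$, and let $W$ be its walk.

We show by induction that $W_t\le W_t^*$. For $t\in S$, both walks read the same letter, so the order property applies. For $t\notin S$, the walk $W^*$ steps up, so the inequality is again preserved.

Hence $W_N\le N-2(d+1)$, and $x\notin H(A,d)$. Thus the class misses the labelling $x^*|_S$. ∎

**Theorem 7.** *For every $d\ge0$, we have $D(d,1)=2d+1$.*

**Proof.** The upper bound is Lemma 4(1). For the lower bound, let $N=2d+1$ and
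$$A(t,v)=\begin{cases}+1&\text{if }v\ge0,\\-1&\text{if }v<0.\end{cases}\tag{2}$$
Then $H=H(A,d)$ is the set of words with $W_N>0$. By Lemma 6, it suffices to show that $H$ is a $1$-cover.

Let $x\notin H$. Since $N$ is odd, $W_N<0$. Let $\tau$ be the last time with $W_\tau=0$, so that $W_t<0$ for all $t>\tau$. Negate the letter $x_{\tau+1}$, and call the new walk $W'$. Then $W'_{\tau+1}=1=-W_{\tau+1}$. Since $A(t,-v)=-A(t,v)$ for $v\ne0$, induction gives $W'_t=-W_t$ for all $t>\tau$. Therefore $W'_N>0$, and the new word lies in $H$. ∎

This class has $\Phi(N,d)=2^{N-1}$ members, so it also attains the upper bound in Lemma 1. The exception needed for a given word can be found in one pass over the word.

### 3.2. Half-spaces

We now transfer walks to half-spaces. For $z=(z_0,\dots,z_N)\in\{\pm1\}^{N+1}$, let $\partial z$ be the word with letters $x_t=z_{t-1}z_t$. The next lemma is the usual realisation of a Lawrence oriented matroid [6], which we prove in our notation.

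**Lemma 8.** *Let $A$ be an environment of length $N$. If every $z\in\{\pm1\}^{N+1}$ can be changed in at most $l$ entries so that $\partial z\in H(A,d)$, then $R(d,l)\ge N+1$.*

**Proof.** For $0\le i\le d$, put $a_{0,i}=1$ and $a_{t,i}=a_{t-1,i}\,A(t,t-1-2i)$. Define
$$p_t=\big(a_{t,i}16^{ti}\big)_{i=0}^d\qquad(0\le t\le N).$$
We show that every $z$ with $\partial z\in H(A,d)$ is a sign pattern of these vectors.

Let the walk of $\partial z$ step down at times $t_1<\dots<t_n$, where $n\le d$. Let $i(t)$ count the downward steps up to time $t$. If $i(t-1)=i(t)=i$, then $z_{t-1}z_tA(t,t-1-2i)=1$, and so $z_ta_{t,i}=z_{t-1}a_{t-1,i}$. Thus $z_ta_{t,i}$ has a constant value $s_i$ on the interval where $i(t)=i$.

Put $\lambda_i=s_i16^{-\sum_{j\le i}(t_j-1/2)}$ for $i\le n$, and $\lambda_i=0$ for $i>n$. For $1\le i\le n$, the ratio of the absolute values of terms $i$ and $i-1$ of $\langle\lambda,p_t\rangle$ is $16^{t-t_i+1/2}$. This is at least $4$ if $i\le i(t)$, and at most $1/4$ otherwise. Hence the terms other than term $i(t)$ together have at most $2/3$ of its absolute value. The sign of the sum is therefore $s_{i(t)}a_{t,i(t)}=z_t$. ∎

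Changing an interior entry of $z$ changes two consecutive letters of $\partial z$, so the proof of Theorem 7 does not carry over directly. We can, however, *steer* the walk from time $t$ to time $t+b$. To do so, we choose $z_{t+1},\dots,z_{t+b-1}$ in turn so that the first $b-1$ of these steps go up. This changes at most $b-1$ entries and leaves all letters other than $x_{t+1},\dots,x_{t+b}$ unchanged. It ensures that
$$W_{t+b}\ge W_t+b-2.\tag{3}$$

García-Colín and Larman [7] obtain the following bound with two exceptions when $d\ge4$. Any constant is enough for us, so we give a short proof with eight.

**Lemma 9.** *For every $d\ge0$, we have $R(d,8)\ge2d+2$.*

**Proof.** We apply Lemma 8 with $N=2d+1$ and the environment (2). Suppose that the walk $W$ of $\partial z$ ends below zero, and let $\tau$ be its last zero. If $\tau<8$, negate $z_0,\dots,z_\tau$. This changes only the letter $x_{\tau+1}$, and the proof of Theorem 7 applies.

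Now let $\tau\ge8$. We first use at most one change to make the height at time $\tau-8$ at least $-4$. If this does not already hold, then $v=W_{\tau-8}\in\{-8,-6\}$. Let $s$ be the last time before $\tau-8$ with $W_s=v+2$. Steps $s+1$ and $s+2$ go down, and $W_t\le-5$ for $s<t\le\tau-8$. Negating $z_{s+1}$ makes both steps go up. From time $s+2$ to time $\tau-8$ the new walk equals $W_t+4$, because both walks stay negative. It therefore reaches $v+4\ge-4$.

Next, steer from time $\tau-8$ to time $\tau$, using at most seven more changes. By (3), the resulting walk has $W'_\tau\ge2$, so $W'_{\tau+1}\ge1=-W_{\tau+1}$. From then on, $W'$ and $-W$ are driven by the same letters. The order property gives $W'_N\ge-W_N>0$. ∎

To gain more from a longer list, we choose the environment at random. One environment must serve all labellings, so the failure probability for each labelling must be exponentially small.

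**Lemma 10.** *There is an absolute constant $K$ with the following property. Let $k,T$ be positive integers with $K\sqrt T\le k\le T$, and put $\theta=\sqrt{kT}/200$. Then there is an environment of length $3T$ in which every $z\in\{\pm1\}^{3T+1}$ can be changed in at most $6k$ entries so that the walk of $\partial z$ ends above $\theta$.*

**Proof.** Choose the values of $A$ independently and uniformly. Fix $z$ and put $x=\partial z$. It suffices to show that $z$ fails with probability less than $2^{-3T-1}$. The *arrows* $x_tA(t,v)$ are independent uniform signs.

*The particles.* Divide time into $T$ rounds of three steps. For $v\equiv r-1\pmod2$, let $F_r(v)$ be the height at time $3r$ of the walk that starts from $v$ at time $3r-3$ and follows the arrows. By the order property, $F_r$ is nondecreasing. Define $3k$ particles by $M_j(0)=0$ and
$$M_1(r)=F_r(M_1(r-1)),$$
$$M_j(r)=\max\{F_r(M_j(r-1)),\;M_{j-1}(r-1)+1\}\qquad(2\le j\le3k).$$
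By induction, $M_j(r)\equiv r\pmod 2$ and $M_1(r)\le\dots\le M_{3k}(r)$.

A height of at least $M_j(r)$ can be reached at time $3r$ by changing at most $2(j-1)$ entries of $z$, all with index less than $3r$. This also follows by induction: the first term of the maximum is covered by the order property, and the second by steering with $b=3$. It is therefore enough to prove that $M_{3k}(T)>\theta$.

Call particle $j$ *tied* in round $r$ if $j\ge2$ and $M_j(r-1)=M_{j-1}(r-1)$. Write
$$M_j(r)-M_j(r-1)=\xi_j(r)+u_j(r),$$
where $\xi_j(r)=0$ if $j$ is tied, and $\xi_j(r)=F_r(M_j(r-1))-M_j(r-1)$ otherwise. Given the earlier rounds, $\xi_j(r)$ has mean zero. The *push* $u_j(r)$ is nonnegative, and it is at least $1$ if $j$ is tied. Let $U=\sum_{j,r}u_j(r)$.

*Small gaps force pushes.* For $j\ge2$, put $G_j(r)=M_j(r)-M_{j-1}(r)$. Define
$$w=\frac{8\theta}{k}+2,\qquad f(g)=\frac{\max\{w-g,0\}^2}{w}\quad(g\ge0).$$
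The function $f$ is convex, nonincreasing and $2$-Lipschitz. Write $\mathbb E_r$ for expectation given the rounds before $r$. For untied $j\ge2$, put
$$\tilde G_j(r)=F_r(M_j(r-1))-F_r(M_{j-1}(r-1)),\qquad \eta_j(r)=f(\tilde G_j(r))-\mathbb E_rf(\tilde G_j(r)).$$
For tied $j$, put $\eta_j(r)=0$. We claim that
$$f(G_j(r))-f(G_j(r-1))\ge\frac2w\,\mathbf 1[G_j(r-1)\le w-2]+\eta_j(r)-9u_j(r).\tag{4}$$

If $j$ is tied, then $G_j(r)\le u_j(r)+3\le4u_j(r)$. The left side of (4) is then at least $-8u_j(r)$. This suffices because $2/w\le1\le u_j(r)$.

If $j$ is untied, let $g=G_j(r-1)\ge2$. The two walks defining $\tilde G_j(r)$ begin with distinct arrows. After one step, their gap is $g-2$, $g$ or $g+2$, with probabilities $1/4$, $1/2$ and $1/4$. Their remaining steps have conditional mean zero, so Jensen's inequality gives
$$\mathbb E_rf(\tilde G_j(r))\ge\frac{f(g-2)+2f(g)+f(g+2)}4\ge f(g)+\frac2w\,\mathbf 1[g\le w-2].$$
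Also $G_j(r)\le\tilde G_j(r)+u_j(r)$, so $f(G_j(r))\ge f(\tilde G_j(r))-2u_j(r)$. This proves (4).

Let $Q$ count the pairs $(j,r)$ with $2\le j\le 3k$, $1\le r\le T$ and $G_j(r-1)\le w-2$. Let $Y(r)=\sum_{r'\le r}\sum_{j\ge2}\eta_j(r')$. All gaps start at $0$, where $f$ is largest. Summing (4) therefore gives
$$2Q/w\le9U-Y(T).\tag{5}$$

*Concentration.* Let $J_1,J_2,J_3$ be the first, middle and last $k$ particle indices, and put $X_i(r)=\sum_{r'\le r}\sum_{j\in J_i}\xi_j(r')$. We apply Lemma 3 to $X_1,X_2,X_3$ and $Y$.

Each $F_r(v)$ depends on six arrows, so given the earlier rounds, each increment depends on at most $18k$ arrows. Changing one arrow affects $F_r(v)$ for at most three heights $v$, in each case by at most $6$. Each height carries at most one untied particle and enters at most two of the quantities $\tilde G_j(r)$. Since $f$ is $2$-Lipschitz, we may take $q=18k$ and $b=72$.

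Take $\Lambda=k\theta$, so that $\Lambda^2/(2b^2qT)=c_0k^2$ for an absolute constant $c_0>0$. Then
$$|X_1(r)|,\ |X_2(r)|,\ |X_3(r)|,\ |Y(r)|\le k\theta\qquad\text{for all }r,\tag{6}$$
except with probability at most $8e^{-c_0k^2}\le8e^{-c_0K^2T}$. For a large enough $K$, this is less than $2^{-3T-1}$ for every $T\ge1$.

*The top particle.* Assume (6), and suppose that $M_{3k}(T)\le\theta$. Then
$$U=\sum_jM_j(T)-\sum_iX_i(T)\le6k\theta.$$
Each quantity $\sum_{j\in J_i}M_j(r)-X_i(r)$ starts at zero and is nondecreasing in $r$. Hence, for every $r$,
$$kM_k(r)\ge\sum_{j\in J_1}M_j(r)\ge-k\theta,$$
$$kM_{2k+1}(r)\le\sum_{j\in J_3}M_j(r)\le\sum_{j\in J_3}M_j(T)+2k\theta\le3k\theta.$$
The gaps $G_{k+1}(r),\dots,G_{2k+1}(r)$ thus sum to at most $4\theta$. At least $k/2$ of them are at most $8\theta/k=w-2$, so $Q\ge kT/2$. Now (5) gives $kT/w\le55k\theta$. Since $k\le T$,
$$T\le55\theta w=\frac{440\,\theta^2}k+110\,\theta\le0.011\,T+0.55\,T<T.$$
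This contradiction shows that (6) implies $M_{3k}(T)>\theta$, which proves the lemma. ∎

**Theorem 11.** *There is an absolute constant $l_0$ such that, for $l_0\le l\le d$,*
$$2d+c\min\{l^{3/2},\sqrt{dl}\}\le R(d,l)\le2d+C\sqrt{dl\log(2d/l)}.$$

**Proof.** The upper bound follows from (1) and Lemma 5. For the lower bound, put
$$k=\lfloor(l-8)/6\rfloor,\qquad T=\min\{\lfloor k^2/K^2\rfloor,\lfloor d/2\rfloor\}.$$
If $l_0$ is large, then $K\sqrt T\le k\le T$, and $\theta=\sqrt{kT}/200$ is at least $c\min\{l^{3/2},\sqrt{dl}\}$.

Let $d_1=\lfloor(3T-\theta)/2\rfloor$, so that $0\le d_1<d$. A walk of length $3T$ that ends above $\theta$ has at most $d_1$ downward steps. Lemmas 8 and 10 therefore give $R(d_1,6k)\ge3T+1\ge2d_1+\theta$. By Lemmas 4(4) and 9,
$$R(d,l)\ge R(d_1,6k)+R(d-d_1-1,8)\ge2d+\theta.\qquad∎$$

### 3.3. Lists of any length

**Theorem 12.** *For $d,l\ge1$, put $\mathrm{exc}(d,l)=D(d,l)-2d-2l$.*

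1. *We have $-2\le\mathrm{exc}(d,l)\le C\sqrt{dl\log(2+d/l)}$.*
2. *If $l\le2^{d/8}$, then $\mathrm{exc}(d,l)\ge c\min\{l^{3/2},\sqrt{dl}\}-C$.*
3. *Along any sequence with $d+l\to\infty$, we have $D(d,l)=(2+o(1))(d+l)$ if and only if $\min\{d,l\}/\max\{d,l\}\to0$.*

**Proof.** *Part 1.* The upper bound follows from Lemma 5. By Lemma 4 and Theorem 7,
$$D(d,l)\ge D(d-1,1)+D(1,l-1)=2d+2l-2.$$

*Part 2.* Put $\mu=\min\{l^{3/2},\sqrt{dl}\}$. By part 1, we may assume that $l$ exceeds any fixed constant. The same then holds for $d$, since $d\ge8\log l$.

For $l\le d-1$, Theorem 11 and (1) give $D(d,l)\ge2d-2+c_1\mu$ with an absolute constant $c_1>0$. Now $l/\mu=\max\{l^{-1/2},\sqrt{l/d}\}$. Hence there is an absolute constant $\gamma\in(0,1/2)$ such that $2l\le c_1\mu/2$ whenever $l$ is large and $l\le\gamma d$. This proves the claim for $l\le\gamma d$.

For $l>\gamma d$ we use a random covering code. Put
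$$a=\min\{d,\lfloor l/16\rfloor\},\qquad u=\lfloor\sqrt{al}\rfloor,\qquad N=2(l-1)+u.$$
For large $l$, we have $2l\le N<3l$ and $a\ge\gamma d/32$. We also have $2\log(3l)\le a/2$, using $l\le2^{d/8}$ in the case $a=d$.

The binary entropy function satisfies $h(p)\ge1-(1-2p)^2$, so
$$\binom N{l-1}\ge\frac{2^{Nh((l-1)/N)}}{N+1}\ge\frac{2^{N-u^2/N}}{N+1}.$$
Choose $\lceil N(N+1)2^{u^2/N}\rceil$ independent uniform vectors in $\{\pm1\}^N$. A given vector is farther than $l-1$ from all of them with probability at most $e^{-N}<2^{-N}$. Some choice is therefore an $(l-1)$-cover. By Lemma 1, its VC dimension is at most
$$u^2/N+2\log(N+1)\le a/2+a/2=a.$$
Lemma 4(3) and Theorem 7 now give
$$D(d,l)\ge D(a,l-1)+D(d-a,1)\ge2d+2l+u-2a-1.$$
Since $a\le l/16$, we have $2a\le\sqrt{al}/2$. Thus $\mathrm{exc}(d,l)\ge\sqrt{al}/2-2\ge c\sqrt{dl}-2$.

*Part 3.* If the ratio tends to zero, then part 1 gives $\mathrm{exc}(d,l)=o(d+l)$. Otherwise $l=\Theta(d)$ along a subsequence, and there part 2 gives $\mathrm{exc}(d,l)=\Omega(d+l)$. ∎

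## 4. Conclusion

We have shown that one exception can raise the VC dimension from $d$ to $2d+1$, and no further. In the worst case, the first exception accounts for almost all the growth caused by a list of any length $o(d)$. For large $d$ and $\sqrt d\le l\le2^{d/8}$, we have also found the order of $D(d,l)-2d-2l$ up to a factor $\sqrt{\log(2+d/l)}$. That factor is constant when $l=\Omega(d)$.

We have not determined this second-order term outside that range. It cannot always have order $\sqrt{dl}$, since it equals $-1$ whenever $d=1$ or $l=1$. In particular, we do not know whether $D(d,2)-2d$ is bounded. Theorem 7 concerns general classes, and it does not answer Larman's question for half-spaces.

## Appendix A. Repairing approximate Occam algorithms

An approximate Occam algorithm [2, 3] may misclassify part of its sample. Suppose that its effective hypothesis space, meaning the set of its possible outputs, has VC dimension at most $d$, and that it errs on at most $l$ distinct sample points. Attaching the exception list gives a consistent algorithm whose effective hypothesis space has dimension at most $D(d,l)$.

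For $l=1$, an efficient algorithm attains this bound. Take the class of all concepts on $2d+1$ points. Given a sample, label the unseen points $+1$, and then move the resulting word into the class of Theorem 7 by at most one change. This algorithm errs on at most one distinct point, and its effective hypothesis space has dimension at most $d$. On samples of size at least $2d+1$, however, the outputs of any consistent algorithm shatter the whole domain. Repairing the one mistake therefore raises the dimension to $2d+1$, however the repair is made.
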